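\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}

\title{Phase transition in learning local average treatment effects on many outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one outcome, a vanishing share of defiers can make the sign of a small local average treatment effect (LATE) impossible to learn. We locate this phase transition for any number of bounded outcomes. The instrument is binary and exogenous with known assignment probability, the first stage $\pi$ satisfies $n\pi^2\gg\log n$, and the share of defiers is at most $\eta$. Let $r$ be the effective number of independent outcomes among compliers, defined by a sub-Gaussian bound. Up to constants, the minimax squared error per outcome is
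\[
\frac{1}{n\pi}+\frac1r\log\Bigl(1+\frac{r}{n\pi^2}\Bigr)+\min\Bigl\{\frac{\omega(\eta/\pi)}{r},\frac{\eta^2}{(\pi+\eta)^2}\Bigr\},\qquad \omega(x)=\frac{x^2\log x^2}{x^2-1}.
\]
If the squared effects are of larger order, almost all their signs can be learned. If they are of smaller order, no procedure asymptotically beats a coin in the worst case. Once $r\ge n\pi^{2-\varepsilon}$ for a fixed $\varepsilon>0$, dropping monotonicity altogether costs only a constant factor. Once $r\ge n\pi\log(e/\pi)$, the rate is the same as if monotonicity held and compliance types were observed. No outcome-by-outcome method obtains these gains. The rate is attained without knowledge of $\pi$, $\eta$ or $r$, by an estimator that is not computationally efficient.
\end{abstract}

\section{Introduction}

A credible instrumental variable (IV) is often used for many outcomes at once, such as a list of diagnoses, a set of survey items or a panel of biomarkers. The local average treatment effect (LATE) framework of \citet{IA} is then applied to each outcome separately. In this paper, we study how much monotonicity matters when the outcomes are used jointly.

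The data $\{(Y_i,D_i,Z_i)\}_{i=1}^n$, $n\ge2$, are iid. The instrument $Z_i$ and the treatment $D_i=D_i(Z_i)$ are binary. The outcome $Y_i=Y_i(D_i)$ is a vector, with $Y_i(1),Y_i(0)\in[-1,1]^m$. The following condition is in force everywhere.

\begin{assumption}\label{as:iv}
$Z_i$ is independent of $(Y_i(1),Y_i(0),D_i(1),D_i(0))$, and $p=P(Z_i=1)\in(0,1)$ is a known constant.
\end{assumption}

Let $b=P(D_i(1)>D_i(0))$ be the share of compliers and $c=P(D_i(1)<D_i(0))$ the share of defiers. Everyone else is an always taker or a never taker. The first stage is $\pi=b-c$, which we assume is positive. We write $F=n\pi^2$; this is the order of the first-stage $F$ statistic when take-up rates are bounded away from zero and one. Let $\mu_1,\mu_2\in\RR^m$ be the means of $Y_i(1)-Y_i(0)$ among compliers and among defiers. By \citet{AIR}, the vector of Wald estimands is
\[
\beta=\frac{E(Y_i\mid Z_i=1)-E(Y_i\mid Z_i=0)}{\pi}=\frac{b\mu_1-c\mu_2}{b-c}.
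\]
Under monotonicity ($c=0$), it equals $\mu_1$.

\citet{Zhu} showed how fragile this is for $m=1$ and a strong instrument. Suppose that we only know $c\le\eta$. The sign of $\mu_1$ is that of $\beta$ if $\eta\ll|\beta|$, and it cannot be learned if $\eta\gg|\beta|$. Unless non-compliance is almost one-sided, no specification test repairs the problem. We ask three questions.
\begin{itemize}
\item Where is the boundary of this phase transition when there are many outcomes?
\item Can most signs be learned with no restriction on the share of defiers?
\item Can the data reveal whether a violation of monotonicity matters?
\end{itemize}

\subsection{Why more outcomes help and summary of main results}

It may seem that more outcomes only repeat the problem $m$ times. If compliers have effect $\tau>0$ on every outcome and defiers have effect $1$, then every coordinate of $\beta$ has the wrong sign as soon as $c/b>\tau$.

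However, the impossibility result needs defiers who cannot be seen. Defiers disappear from the treated group when $Z_i$ moves from 0 to 1, and this goes unnoticed only if they are replaced by compliers with the same outcomes. With many outcomes, the \emph{same} compliers must do this in every coordinate. If outcomes are weakly dependent among compliers, no sizable group of compliers is unusual in the same way on many outcomes. Thus invisible defiers can distort any one LATE, but not most of them.

This argument leaves the statistical problem open. Defiers who are visible in the population still have to be removed using a finite sample, possibly with $m\gg n$. The compliers may be a vanishing minority of the treated, and the other types can have arbitrary distributions, including many clusters that resemble compliers. The Wald estimator removes always takers and never takers by differencing, at a price of $1/F$ in squared error per outcome.

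Our main result is the minimax rate for this problem, for all values of $(n,m,\pi,\eta)$ with $F\ge C\log n$ and every effective number $r\in[1,m]$ of independent outcomes among compliers. For $r=1$ it gives the boundary of \citet{Zhu}, together with sampling error. The picture changes when $r$ passes $F$, in two ways. First, the cost of defiers, which is at most of order $\log(e/\pi)/r$, falls to within a logarithmic factor of the unavoidable sampling error. It is absorbed by that error once $r\ge F\pi^{-\varepsilon}$. Second, the sampling error itself drops below the Wald rate $1/(n\pi^2)$, and eventually reaches $1/(n\pi)$. So when $\pi\to0$ and $r\gg F$, the Wald estimator is suboptimal in rate even under monotonicity.

The gains require weak dependence among compliers, and they concern most outcomes rather than a prespecified one. Section \ref{sec:limits} discusses these limits.

\subsection{Related literature}

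Bounds and sensitivity analyses for a scalar LATE with defiers are given by \citet{HLM}, \citet{Noack}, \citet{Picchetti} and \citet{Duarte}. \citet{dC} and \citet{DHM} propose substitutes for monotonicity, and \citet{Kitagawa} tests its implications. \citet{IR} and \citet{Cheng} exploit the fact that compliers form a mixture component of an observed distribution. We use the same fact without monotonicity or a parametric model, and find that it changes the rate of convergence. Secondary outcomes are used to sharpen inference on principal strata by \citet{MP} and \citet{MLM}. That one source of bias must serve all outcomes is also the idea behind work on unmeasured confounding by \citet{FS}, \citet{WZHO} and \citet{Zheng}. We know of no earlier minimax theory for a vector of LATEs with defiers.

Technically, the closest work is on robust mean estimation. \citet{SCV} emphasize that subpopulation means satisfy dimension-free bounds, and \citet{LM} combine one-dimensional trimmed means. \citet{CSV} estimate the mean of a minority by producing a short list and choosing from it with a few trusted observations. For a sub-Gaussian minority of share $\pi$, \citet{DKS} show that the best large-sample error of a short list has order $\sqrt{\log(1/\pi)}$; see also \citet{CCKL} and \citet{DKP}. In our problem no observation is trusted, and the instrument supplies only a noisy signed measure. We use it to build the list as well as to choose from it, which gives the sharp interpolation between the Wald rate and the list-decoding rate. The construction borrows exponential weights \citep{Freund}, selection by pairwise tests \citep{Birge}, Gaussian perturbation of halfspaces \citep{LST} and Maurey's approximation of a mean by a short average.

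\section{Learning the signs of many LATEs}

We write $\|\cdot\|$ for the Euclidean norm and $\theta_d=E(Y_i(d)\mid\text{complier})$, so that $\mu_1=\theta_1-\theta_0$. Dependence across outcomes is measured by a number $\sigma^2\in[1,m]$.

\begin{assumption}\label{as:sg}
For $d\in\{0,1\}$ and all $u\in\RR^m$,
\[
E\bigl[\exp\{u'(Y_i(d)-\theta_d)\}\mid\text{complier}\bigr]\le\exp(\sigma^2\|u\|^2/2).
\]
\end{assumption}

We call $r=m/\sigma^2$ the \emph{effective number of outcomes}. By Hoeffding's lemma, Assumption \ref{as:sg} always holds with $r=1$. It holds with $r=m$ if the coordinates of each $Y_i(d)$ are independent among compliers, and with $r=m/s$ if they form independent groups of size at most $s$. It says nothing about the other three types.

For $0\le\eta\le\bar\eta=(1-\pi)/2$, let $\Pc(\eta)$ be the set of data-generating processes that satisfy Assumptions \ref{as:iv} and \ref{as:sg}, $b-c=\pi$ and $c\le\eta$. Since $b+c\le1$, the choice $\eta=\bar\eta$ leaves defiers unrestricted. For $\tau\in(0,1]$, let $\Pc_\tau(\eta)$ be the subset on which $|\mu_{1,j}|\ge\tau$ for all $j$. A sign rule $\hat s$ is a possibly randomized map from the data to $\{-1,0,1\}^m$. Its error rate is
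\[
\err(\hat s)=\frac1m\sum_{j=1}^m\one\{\hat s_j\ne\sign(\mu_{1,j})\}.
\]

Let $\omega(x)=x^2\log(x^2)/(x^2-1)$, with $\omega(0)=0$ and $\omega(1)=1$. This function is increasing, behaves like $2x^2\log(1/x)$ near zero, and satisfies $2\log x\le\omega(x)\le1+2\log x$ for $x\ge1$. Define
\begin{equation}\label{eq:R}
R(\eta)=\frac1{n\pi}+\frac1r\log\Bigl(1+\frac rF\Bigr)+B(\eta),\qquad
B(\eta)=\min\Bigl\{\frac{\omega(\eta/\pi)}r,\frac{\eta^2}{(\pi+\eta)^2}\Bigr\}.
\end{equation}
The three terms are the costs of having few compliers, of not knowing who they are, and of allowing defiers.

\subsection{The boundary of the phase transition}

We begin with the impossible side.

\begin{thm}\label{thm:lower}
Let $F\ge1$, $\varepsilon\in(0,1]$ and $\tau^2\le\varepsilon R(\eta)/12$. Then every sign rule satisfies
\[
\sup_{P\in\Pc_\tau(\eta)}E_P\,\err(\hat s)\ge\tfrac12-\sqrt{2\varepsilon}.
\]
\end{thm}

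The main work of the paper is to attain this bound.

\begin{thm}\label{thm:upper}
Let $\alpha\in(0,1)$. There is a constant $C$, depending only on $(p,\alpha)$, such that the estimator $\hat\mu$ of Section \ref{sec:est} satisfies
\[
\sup_{P\in\Pc(\eta)}P\Bigl(\tfrac1m\|\hat\mu-\mu_1\|^2>CR(\eta)\Bigr)\le\alpha
\]
whenever $F\ge C\log n$. The estimator does not depend on $\pi$, $\eta$ or $\sigma$.
\end{thm}

Because the estimator does not use $\eta$ or $\sigma$, the guarantee holds with the true share of defiers and the largest valid $r$. On $\Pc_\tau(\eta)$, any estimator $\tilde\mu$ satisfies
\begin{equation}\label{eq:signs}
\err(\sign(\tilde\mu))\le\|\tilde\mu-\mu_1\|^2/(m\tau^2).
\end{equation}
Applying Theorem \ref{thm:lower} with $\varepsilon=1/200$ and $\tau^2=\varepsilon R(\eta)/12$ shows that $\|\tilde\mu-\mu_1\|^2/m$ exceeds $\tau^2/8$ with worst-case probability at least $1/4$. Hence $R(\eta)$ is the minimax rate of estimation. It is also the boundary for signs.

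\begin{thm}[Phase transition]\label{thm:phase}
Let $m,\sigma,\pi,\eta,\tau$ vary with $n$ in such a way that $F/\log n\to\infty$.\\
(1) If $\tau^2\ll R(\eta)$, then $\liminf_n\inf_{\hat s}\sup_{P\in\Pc_\tau(\eta)}E_P\,\err(\hat s)\ge1/2$.\\
(2) If $\tau^2\gg R(\eta)$, then $\lim_n\inf_{\hat s}\sup_{P\in\Pc_\tau(\eta)}E_P\,\err(\hat s)=0$.
\end{thm}

For a strong instrument and $\eta\to0$, the boundary is
\[
\tau\asymp n^{-1/2}+\eta\min\Bigl\{1,\sqrt{\log(1/\eta)/r}\Bigr\}.
\]
At $r=1$ we recover the transition at effects of order $\eta$ found by \citet{Zhu}.

\subsection{What about one outcome at a time?}

Call a sign rule \emph{marginal} if $\hat s_j$ depends on the data only through $\{(Y_{i,j},D_i,Z_i)\}_{i=1}^n$. The signs of the Wald estimates are an example. Such rules face the boundary for $r=1$, whatever the true $r$ is.

\begin{thm}\label{thm:marginal}
For every $\sigma^2\in[1,m]$, every marginal rule satisfies
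$\sup_{\Pc_\tau(0)}E_P\,\err(\hat s)\ge\frac12-\tau\sqrt F$. If $2\tau\le\eta/(\pi+\eta)$, it also satisfies $\sup_{\Pc_\tau(\eta)}E_P\,\err(\hat s)\ge\frac12$.
\end{thm}

For example, let $\pi=n^{-1/3}$, $\tau=n^{-1/4}$ and $r=n$. In the worst case, the Wald signs are asymptotically no better than coin tosses, even under monotonicity. Yet $R(\bar\eta)\asymp n^{-2/3}\ll\tau^2$, so almost all signs can be learned with no restriction on defiers.

\subsection{An estimator that attains the boundary}\label{sec:est}

We estimate $\theta_1$ and $\theta_0$ separately and let $\hat\mu$ be the difference, with coordinates truncated to $[-2,2]$. Fix $d$ and write $\theta=\theta_d$. Let $X$ and $\tilde X$ have the laws of $Y_i(d)$ among compliers and among defiers. Define
\[
V_i=(D_i-1+d)\frac{Z_i-p}{p(1-p)},\qquad\nu(\psi)=E[V_i\psi(Y_i)].
\]
Always takers and never takers cancel, so $\nu(\psi)=bE\psi(X)-cE\psi(\tilde X)$. In particular,
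\begin{equation}\label{eq:key}
\nu(1)=\pi,\qquad\nu(\psi)\le bE\psi(X)\quad\text{for all }\psi\ge0.
\end{equation}
This inequality takes the place of monotonicity.

Split the sample into three folds of size $N=\lfloor n/3\rfloor$. Let $\hat\nu$ be the sample analog of $\nu$ in the fold being used, and identify sets with their indicators. Let $[z]_s^t=\min\{\max\{z,s\},t\}$. For a set $A$ with $\hat\nu(A)>0$ and a unit vector $u$, define the Winsorized Wald ratio
\[
T_A(u)=\min_{|s|\le\sqrt m}\ \max_{s\le t\le\sqrt m}\frac{\hat\nu(\one_A(y)[u'y]_s^t)}{\hat\nu(A)}.
\]
Let $\hat\theta_A$ be the minimizer of $x\mapsto\sup_{\|u\|=1}|u'x-T_A(u)|$ with the smallest norm. Below, $K$ is a large integer depending only on $(p,\alpha)$, and any estimate that is undefined is set to zero.

\medskip\noindent\textbf{Pilot.} On fold 1, compute $\hat\pi=\hat\nu(1)$ and $\hat\theta_{\rm pilot}=\hat\theta_{\RR^m}$. Let $\hat e=K\sqrt{m/N}/\hat\pi$.

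\medskip\noindent\textbf{Voting.} Draw a nonempty set of indices $i_1<\dots<i_k$ from fold 1, of any size $k$, with probability proportional to $\prod_{l=1}^k\{2(i_l-i_{l-1})\}^{-2}$, where $i_0=0$. Let $\Pi_1$ be the law of $k^{-1}\sum_lY_{i_l}$ given fold 1. For given $(\lambda,\gamma)$, pass through the observations $i=1,\dots,N$ of fold 2 and set
\[
A_i(x)=\bigl\{y:\ \Pi_i\{x':\|y-x'\|\le\|y-x\|\}\le\gamma\bigr\},\qquad
\Pi_{i+1}(x)\propto\Pi_i(x)e^{\lambda V_i\one\{Y_i\in A_i(x)\}}.
\]
Do this for all powers of two $\lambda\in[n^{-K},n^K]$ and $\gamma\in[n^{-K},1)$. Put $n^{K+2}$ independent draws from each $\Pi_i$ on a list.

\medskip\noindent\textbf{Screening.} For each $j=1,\dots,n$, draw $\lceil e^j\rceil$ independent vectors $g\sim\mathcal N(0,I_{m+1})$ and form the halfspaces $A_g=\{y:g'(y,\sqrt m)\ge0\}$. Among those with $\hat\nu(A_g)\ge\hat\pi/2$ on fold 1, select one, $\hat A$, that contains the fewest observations of fold 1. Compute $\hat\theta_{\hat A}$ on fold 2 and add it to the list.

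\medskip\noindent\textbf{Selection.} Say that $x$ beats $x'$ if $\sum_iV_i\,\sign(\|Y_i-x'\|-\|Y_i-x\|)\ge0$ on fold 3. The score of a listed point is its largest distance to a listed point that beats it. Let $\hat x$ have the smallest score. The estimate $\hat\theta$ is the projection of $\hat x$ on the ball with center $\hat\theta_{\rm pilot}$ and radius $\hat e$.

\medskip
In the voting step, each unit casts a signed vote for the fraction $\gamma$ of candidates nearest to it. As long as little weight lies near $\theta$, almost every complier votes for a good candidate, and defiers can cancel only $c$ of this mass $b$. Each vote touches only a fraction $\gamma$ of the weight, so the cost of noise is multiplied by $\gamma$. This is the source of the gain over the Wald estimator. Screening handles the case in which $\theta$ lies so far out in the outcome distribution that $\Pi_1$ gives it too little weight.

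\section{Doing without monotonicity}

\subsection{The price of unrestricted defiers}

\begin{cor}\label{cor:price}
Let $M,\varepsilon>0$ be fixed.\\
(1) If $r\ge F$ and $\eta\le M\pi$, then $R(\eta)\asymp R(0)$.\\
(2) If $r\ge F\pi^{-\varepsilon}$, then $R(\bar\eta)\asymp R(0)$.\\
(3) If $r\ge n\pi\log(e/\pi)$, then $R(\bar\eta)\asymp1/(n\pi)$.
\end{cor}

Part (1) allows defiers to be any fixed fraction, below one, of the compliers. The rate in part (3) is that of a randomized experiment with perfect compliance on $n\pi$ compliers.

\subsection{Detecting the violations that matter}

Comparing $\hat\mu$ with the usual IV moment condition gives a specification test. Let
\[
S=\Bigl\|\frac1n\sum_{i=1}^n\frac{Z_i-p}{p(1-p)}(Y_i-D_i\hat\mu)\Bigr\|.
\]

\begin{cor}\label{cor:test}
Let $F\ge C\log n$ as in Theorem \ref{thm:upper}. There is $C'$, depending only on $(p,\alpha)$, such that the test that rejects when $S>C'\sqrt{m/n}$ has the following properties.\\
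(1) If $c=0$, it rejects with probability at most $2\alpha$, whatever the dependence across outcomes.\\
(2) Under Assumption \ref{as:sg}, it rejects with probability at least $1-2\alpha$ if
\[
\tfrac1m\|\beta-\mu_1\|^2>4C'^2\{1/F+B(c)\}.
\]
\end{cor}

If $r\ge F\omega(c/\pi)$, then $B(c)\le1/F$. In that case the test detects every violation whose root mean squared Wald bias exceeds a constant multiple of $F^{-1/2}$. With a single outcome, the impossibility result of \citet{Zhu} rules out such a test.

\subsection{What many outcomes do not deliver}\label{sec:limits}

First, a large $r$ is a substantive restriction. A common factor that moves all outcomes among compliers makes $r$ bounded, and then \eqref{eq:R} is the one-outcome rate. One can first subtract from $Y_i$ any fixed bounded function of baseline covariates, which changes no LATE, so the restriction is needed only for residuals. Second, the guarantee is an average over outcomes. Appending independent noise outcomes raises $r$ and plainly teaches us nothing about the original outcome. Third, our estimator takes exponential time and its constants are large. We do not know whether the rate can be attained in polynomial time, or whether $F\ge C\log n$ can be weakened to $F\ge C$.

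\appendix
\section{Proofs}

We use the following result of \citet{KS} and \citet{BM}. If $\xi$ is Bernoulli$(q)$ with $0<q<1$, the smallest $\kappa$ such that $Ee^{t(\xi-q)}\le e^{\kappa t^2/2}$ for all real $t$ is
\begin{equation}\label{eq:KS}
\kappa(q)=\frac{1-2q}{2\log\{(1-q)/q\}}=\frac{q^2}{\omega(q/(1-q))},\qquad\kappa(1/2)=1/4.
\end{equation}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:marginal}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
By assumption, $\tau^2$ is at most $\varepsilon/4$ times one of the three terms of $R(\eta)$. Let $a=(1-\pi)/2$. Potential outcomes not specified below are zero.

\textbf{Step 1:} the first two terms.

Split the outcomes into $J=\lceil m/\lfloor\sigma^2\rfloor\rceil$ blocks whose sizes differ by at most one. Then $r\le J\le3r$, and each block has size at most $\min\{\sigma^2,2m/J\}$. For $v\in\{-1,1\}^J$, let $G_v$ be the law under which all outcomes in block $l$ equal one $\pm1$ variable with mean $\tau v_l$, independently across blocks. Let $G_0$ be the version with mean zero. By Hoeffding's lemma and Cauchy--Schwarz within blocks, $G_v$ satisfies the bound in Assumption \ref{as:sg}.

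Let $P_v$ have compliers of share $\pi$ with $Y_i(1)\sim G_v$, always takers of share $a$ with $Y_i(1)\sim G_0$, and never takers of share $a$. Then $P_v\in\Pc_\tau(0)$. Define $P_0$ in the same way with $G_0$ in place of $G_v$. The laws of one observation differ only on $\{Z_i=D_i=1\}$, where they are $p(aG_0+\pi G_v)$ and $p(a+\pi)G_0$. We have $\chi^2(G_v\|G_0)=(1+\tau^2)^J-1$ and $a+\pi\ge1/2$. Convexity of the Kullback--Leibler divergence and $\mathrm{KL}\le\log(1+\chi^2)$ give, for one observation,
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_v\|P_0)\le\min\bigl\{\pi J\tau^2,\ 2\pi^2\{(1+\tau^2)^J-1\}\bigr\}.
\end{equation}

Draw $v$ uniformly. Its mutual information $I$ with the data is at most $n$ times the right side of \eqref{eq:KL}. If $\tau^2\le\varepsilon/(4n\pi)$, then $I\le\varepsilon J$. If $\tau^2\le\varepsilon\log(1+r/F)/(4r)$, then $(1+\tau^2)^J-1\le(1+r/F)^\varepsilon-1\le\varepsilon r/F$, so $I\le2\varepsilon J$.

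Let $I_l$ be the mutual information between $v_l$ and the data. Since the $v_l$ are independent, $\sum_lI_l\le I$. For $j$ in block $l$, Pinsker's inequality gives $P(\hat s_j=v_l)\le1/2+\sqrt{I_l/2}$. Each block holds a fraction at most $2/J$ of the outcomes, so by Jensen's inequality the average over $v$ of $E\,\err(\hat s)$ is at least $1/2-\sqrt{I/J}\ge1/2-\sqrt{2\varepsilon}$.

\textbf{Step 2:} the third term.

We use the exchange of types in \citet{Zhu}. Suppose that $\tau^2\le B(\eta)/4$. Let $q=\eta/(\pi+\eta)$ and $h=2\tau/q\le1$, and let $\iota$ be the vector of ones. Everyone has $Y_i(0)=\tau\iota$. Under $P_-$, compliers have share $\pi$ and $Y_i(1)=0$, always takers have share $a$ and $Y_i(1)=h\iota$, and never takers have share $a$. To obtain $P_+$, replace always takers and never takers of mass $\eta$ each by compliers and defiers of mass $\eta$ each, both with $Y_i(1)=h\iota$.

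The observed distribution is unchanged. Under $P_-$ we have $\mu_1=-\tau\iota$. Under $P_+$, compliers have $Y_i(1)=h\xi\iota$ with $\xi\sim\text{Bernoulli}(q)$, so $\mu_1=\tau\iota$. Assumption \ref{as:sg} holds under $P_+$ because, by \eqref{eq:KS},
\[
mh^2\kappa(q)=4m\tau^2/\omega(\eta/\pi)\le\sigma^2.
\]
Thus both processes lie in $\Pc_\tau(\eta)$, and the two expected error rates sum to at least one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:marginal}}]
Use Step 1 above with $J=m$, which is allowed for every $\sigma\ge1$. The law of $(Y_{i,j},D_i,Z_i)$ is that of the construction with one outcome. By \eqref{eq:KL}, these data carry information at most $2F\tau^2$ about $v_j$, and Pinsker's inequality gives the first claim.

For the second, use Step 2, but give the compliers under $P_+$ independent coordinates $Y_{i,j}(1)=h\xi_j$ with $\xi_j\sim\text{Bernoulli}(q)$. Assumption \ref{as:sg} then holds with $\sigma=1$, and each $(Y_{i,j},D_i,Z_i)$ still has the same law under $P_-$ and $P_+$.
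\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $w=1/\min\{p,1-p\}$, so that $|V_i|\le w$. Write $P(A)=P(Y_i\in A)$ and $Q(\delta)=\sigma\sqrt{2\log(1/\delta)}$. By Assumption \ref{as:sg},
\begin{equation}\label{eq:tail}
P\{u'(X-\theta)\ge Q(\delta)\}\le\delta\qquad\text{for }\|u\|=1,\ 0<\delta<1.
\end{equation}
The symbol $\lesssim$ hides constants that depend only on $(p,\alpha)$. An event is \emph{likely} if it fails with probability at most $\alpha/40$ when $K$, the hidden constants and the constant in $F\ge C\log n$ are large enough. Fewer than twenty basic events of this kind are used for each $d$, and we use the same word for their intersections. We may assume $N\ge n/4$. By Chebyshev's inequality, it is likely that
\begin{equation}\label{eq:pihat}
|\hat\pi-\pi|\le\pi/4.
\end{equation}
We start with four auxiliary results.

\begin{lem}\label{lem:basic}
(1) If $\|x_0-\theta\|\le\zeta$ and $\|x-x_0\|\ge2\zeta+2Q(\delta)$, then $P(\|X-x\|\le\|X-x_0\|)\le\delta$.\\
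(2) Let $\|u\|=1$ and $0<z\le b$. The mean of $u'X$ over the top fraction $z/b$ of its distribution, and the mean over the bottom fraction $z/b$, differ from $u'\theta$ by at most
\[
\rho(z)=\min\bigl\{\sigma\sqrt{\omega(b/z-1)},\ 2\sqrt m\,(1-z/b)\bigr\}.
\]
Moreover, $\rho(\pi)^2\le4mB(c)$.
\end{lem}

\begin{proof}
For (1), let $u=(x-x_0)/\|x-x_0\|$. The event implies $u'(X-x_0)\ge\|x-x_0\|/2$, and hence $u'(X-\theta)\ge Q(\delta)$. Apply \eqref{eq:tail}.

For (2), let $q=1-z/b$; the case $q=0$ is trivial. Let $\xi\sim\text{Bernoulli}(q)$ indicate that $u'X$ lies outside the given fraction, with ties broken at random. Then $E[u'(X-\theta)\mid\xi]=\Gamma(\xi-q)$ for a number $\Gamma$ with $|\Gamma|\le2\sqrt m$, and the difference to be bounded is $|\Gamma|q$. By Jensen's inequality, $Ee^{t\Gamma(\xi-q)}\le e^{\sigma^2t^2/2}$ for all $t$. So $\Gamma^2\kappa(q)\le\sigma^2$, and \eqref{eq:KS} gives the bound. The last claim follows from $b=\pi+c$.
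\end{proof}

\begin{lem}\label{lem:wins}
Let $A$ be a fixed set with $\nu(A)>0$. There is a random variable $\Delta$ with $E\Delta\le18w\sqrt{mP(A)/N}$ such that, whenever $\hat\nu(A)>0$,
\[
\|\hat\theta_A-\theta\|\le2\rho(\nu(A))+2\Delta/\hat\nu(A).
\]
\end{lem}

\begin{proof}
Let $\Delta$ be the supremum of $|(\hat\nu-\nu)(\one_A\{[u'y]_s^t-z\})|$ over unit vectors $u$ and $s,t,z\in[-\sqrt m,\sqrt m]$ with $s\le t$. Write
\[
[u'y]_s^t-z=(s-z)+(u'y-s)_+-(u'y-t)_+.
\]
The first term contributes at most $2w\sqrt{mP(A)/N}$ to $E\Delta$. For the others, we use the contraction inequality \citep[Theorem 4.12]{LT}: for independent random signs $\epsilon_i$ and a bounded set of vectors $v$, $E\sup_v|\sum_i\epsilon_i(v_i)_+|\le2E\sup_v|\sum_i\epsilon_iv_i|$. After symmetrization, each of the two terms contributes at most
\[
4E\sup_{u,s}\Bigl|\frac1N\sum_i\epsilon_i|V_i|\one_A(Y_i)(u'Y_i-s)\Bigr|\le8w\sqrt{mP(A)/N}.
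\]

Now fix $u$. By \eqref{eq:key}, $\nu(A)\le b$. Let $z^+$ be the mean of $u'X$ over its top fraction $\nu(A)/b$, and let $s^*\in[-\sqrt m,\sqrt m]$ be the cutoff of that fraction. Then $\nu(A)(z^+-s^*)=bE(u'X-s^*)_+$. For every $t\ge s^*$, \eqref{eq:key} gives
\[
\nu(\one_A\{[u'y]_{s^*}^t-z^+\})\le bE(u'X-s^*)_+-\nu(A)(z^+-s^*)=0.
\]
Hence $T_A(u)\le z^++\Delta/\hat\nu(A)$.

Let $z^-$ and $t^*$ be the mean and the cutoff of the bottom fraction. In the same way, $\nu(\one_A\{z^--[u'y]_s^{t^*}\})\le0$ for every $s\le t^*$. For $s>t^*$, the choice $t=s$ makes the ratio in $T_A(u)$ equal to $s>z^-$. Hence $T_A(u)\ge z^--\Delta/\hat\nu(A)$.

By Lemma \ref{lem:basic}(2), $\sup_u|u'\theta-T_A(u)|\le\rho(\nu(A))+\Delta/\hat\nu(A)$. The minimizer $\hat\theta_A$ satisfies the same bound, and the triangle inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:vote}
Condition on fold 1. Suppose that $\Pi_1(x^*)\ge e^{-H}$, $\|x^*-\theta\|\le\zeta$ and
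\begin{equation}\label{eq:tune}
\lambda\ge\frac{8H}{N\pi},\qquad\gamma\le\frac\pi8\min\Bigl\{\frac1b,\frac1{\lambda w^2e^{\lambda w}}\Bigr\},\qquad\delta=\frac{\gamma\pi}{8b}.
\end{equation}
With probability at least $1-e^{-N\pi^2/(16w^2)}$, some $\Pi_i$ with $i\le N$ gives mass at least $\delta$ to the ball of radius $2\zeta+2Q(\delta)$ around $x^*$.
\end{lem}

\begin{proof}
A distribution function evaluated at its own random variable is at most $\gamma$ with probability at most $\gamma$. Therefore
\begin{equation}\label{eq:cover}
\Pi_i\{x:y\in A_i(x)\}\le\gamma\qquad\text{for every }y.
\end{equation}
Let $f_i(x)=V_i\one\{Y_i\in A_i(x)\}$ and $U_i=f_i(x^*)-\int f_i\,d\Pi_i\in[-w,w]$. By $e^z\le1+z+z^2e^{|z|}$, \eqref{eq:cover} and \eqref{eq:tune},
\[
\log\int e^{\lambda f_i}d\Pi_i\le\lambda\int f_i\,d\Pi_i+\lambda^2w^2e^{\lambda w}\gamma\le\lambda\int f_i\,d\Pi_i+\frac{\lambda\pi}8.
\]
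Thus $0\ge\log\Pi_{N+1}(x^*)\ge-H+\lambda\sum_iU_i-N\lambda\pi/8$. It follows that, for every realization of the data,
\begin{equation}\label{eq:regret}
N^{-1}\textstyle\sum_iU_i\le\pi/4.
\end{equation}

Suppose that $\Pi_i$ gives the ball mass less than $\delta$, and condition on the observations before $i$. By Lemma \ref{lem:basic}(1), the $\Pi_i$-mass of $\{x:\|X-x\|\le\|X-x^*\|\}$ has expectation at most $2\delta$ over $X$. Markov's inequality gives $P(X\notin A_i(x^*))\le2\delta/\gamma=\pi/(4b)$. Applying \eqref{eq:key} to the complement of $A_i(x^*)$, we find that $f_i(x^*)$ has conditional mean at least $3\pi/4$. By \eqref{eq:key} and \eqref{eq:cover}, $\int f_i\,d\Pi_i$ has conditional mean at most $b\gamma\le\pi/8$. So $U_i$ has conditional mean at least $5\pi/8$.

If this happens for every $i\le N$, then by \eqref{eq:regret} the average of the $U_i$ falls at least $3\pi/8$ below the average of their conditional means. By the Azuma--Hoeffding inequality, this has probability at most $\exp\{-N(3\pi/8)^2/(2w^2)\}$.
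\end{proof}

\begin{lem}\label{lem:list}
Let $r>F$ and $\Lambda=\log(1+r/F)$. It is likely that the list contains a point $x_0$ with
\begin{equation}\label{eq:list}
\|x_0-\theta\|^2\lesssim\frac m{n\pi}+\sigma^2\{\Lambda+\log(b/\pi)\}.
\end{equation}
\end{lem}

\begin{proof}
Note that $\Lambda\ge\log2$. Let $\varepsilon_0\le1/8$ be a constant depending only on $p$, chosen in Step 3. Define
\[
\gamma_0=\varepsilon_0N\pi^2/r<1,\qquad\delta_0=\min\{\gamma_0,\pi/(32b)\},\qquad L=3Q(\delta_0).
\]
Then $\log(1/\gamma_0)\lesssim\Lambda$ and $L^2\lesssim\sigma^2\{\Lambda+\log(b/\pi)\}$. One of the following holds.
\begin{itemize}
\item[(A)] $r\ge\varepsilon_0N\pi$.
\item[(B)] $r<\varepsilon_0N\pi$, and $P(u'Y_i\ge u'\theta-L)\ge\gamma_0$ for every unit vector $u$.
\item[(C)] $r<\varepsilon_0N\pi$, and $P(u'Y_i\ge u'\theta-L)<\gamma_0$ for some unit vector $u$.
\end{itemize}
We have $\gamma_0\le\pi$ in case (A) and $\gamma_0>\pi$ otherwise.

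\textbf{Step 1:} in cases (A) and (B), $\Pi_1$ gives enough mass to a good point.

We specify an integer $k$ and a subpopulation, possibly randomized, that has share $\gamma_*$ and mean observed outcome within $2L$ of $\theta$.

In case (A), take the compliers with $Z_i=d$, thinned at random to share $\gamma_*=\pi/w$. Their mean is $\theta$. Let $k=\lfloor N\gamma_*/2\rfloor$.

In case (B), consider the convex set $\{E[\phi(Y_i)Y_i]/\gamma_0:0\le\phi\le1,\ E\phi(Y_i)=\gamma_0\}$. Its support function at every unit vector $u$ is at least $u'\theta-L$. By the separation theorem, its distance from $\theta$ is at most $L$. Choose $\phi$ that gives a point within $2L$ of $\theta$, and include unit $i$ with probability $\phi(Y_i)$. Let $\gamma_*=\gamma_0$ and $k=\lceil r\rceil$.

In both cases, $2k/\gamma_*\le N$, $\gamma_*\ge\pi/w$ and
\begin{equation}\label{eq:k}
F\lesssim k\lesssim r,\qquad k\le N\pi,\qquad\log(4/\gamma_*)\lesssim\Lambda,\qquad\frac mk\lesssim\sigma^2+\frac m{n\pi}.
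\end{equation}
Extend fold 1 to an infinite iid sequence. Let $i_1<\dots<i_k$ be the first $k$ members of the subpopulation, and let $x^*$ be their average outcome. The index $i_k$ has mean $k/\gamma_*$ and variance at most $k/\gamma_*^2$. The mean squared distance of $x^*$ from the subpopulation mean is at most $m/k$. So it is likely that $i_k\le2k/\gamma_*\le N$ and that $\zeta=\|x^*-\theta\|\lesssim L+\sqrt{m/k}$.

The weights that define $\Pi_1$ sum to less than one, because $\sum_{l\ge1}(2l)^{-2}<1/2$. By the inequality of arithmetic and geometric means,
\[
\Pi_1(x^*)\ge(2i_k/k)^{-2k}\ge e^{-H},\qquad H=2k\log(4/\gamma_*).
\]

\textbf{Step 2:} in cases (A) and (B), voting succeeds.

Take the smallest power of two $\lambda$, and then the largest power of two $\gamma$, that satisfy \eqref{eq:tune}. By \eqref{eq:k}, $1/n\le\lambda\le32\log(4wn)$. So both values are on the grid if $K$ is large enough, and $\delta\ge n^{-K-1}$. Also by \eqref{eq:k}, $\lambda\lesssim\Lambda$ and $\lambda/\pi\lesssim\Lambda r/F$. Hence
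\[
\log(1/\delta)\lesssim\Lambda+\log(b/\pi).
\]
By Lemma \ref{lem:vote}, it is likely that some $\Pi_i$ gives mass at least $\delta$ to points within $3\zeta+2Q(\delta)$ of $\theta$. All $n^{K+2}$ draws miss these points with probability at most $e^{-n}$. This proves \eqref{eq:list}.

\textbf{Step 3:} in case (C), screening succeeds.

Let $t=u'\theta-2Q(\delta_0)$. Since $\gamma_0<1$, we have $u'\theta-L>-\sqrt m$, so $|t|\le\sqrt m$. Let $g_0=\sqrt{2r}\,(u,-t/\sqrt m)$, so that $\|g_0\|^2\le4r$. Suppose first that $g\sim\mathcal N(g_0,I_{m+1})$. For $y\in[-1,1]^m$, the variable $g'(y,\sqrt m)$ is normal with mean $\sqrt{2r}(u'y-t)$ and variance at most $2m$. If $|u'y-t|\ge Q(\delta_0)$, its sign differs from that of $u'y-t$ with probability at most $\delta_0$. By (C) and \eqref{eq:tail},
\[
E_gP(A_g)\le\gamma_0+\delta_0\le2\gamma_0,\qquad E_gP(X\notin A_g)\le2\delta_0\le\pi/(16b).
\]
By Markov's inequality and \eqref{eq:key}, with probability at least $1/2$ over $g$,
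\begin{equation}\label{eq:good}
P(A_g)\le8\gamma_0\quad\text{and}\quad\nu(A_g)\ge3\pi/4.
\end{equation}
The likelihood ratio of $\mathcal N(g_0,I_{m+1})$ to $\mathcal N(0,I_{m+1})$ has second moment $e^{\|g_0\|^2}$. By Cauchy--Schwarz, \eqref{eq:good} has probability at least $e^{-4r}/4$ under $\mathcal N(0,I_{m+1})$. Since $r>F$ is large, it is likely that the family drawn for $j=\lceil5r\rceil\le n$ contains a halfspace satisfying \eqref{eq:good}.

This family has at most $e^{7r}$ members and is independent of the data. Let $\hat P$ be the empirical law of $Y_i$ in fold 1. By Bernstein's inequality and a union bound, with probability at least $1-4e^{-r}$ every member $A$ satisfies
\begin{equation}\label{eq:bern}
|\hat\nu(A)-\nu(A)|+|\hat P(A)-P(A)|\le C_1\Bigl(\sqrt{\frac{P(A)r}N}+\frac rN\Bigr)\le\frac\pi{40}\Bigl(\sqrt{\frac{P(A)}{\gamma_0}}+1\Bigr).
\end{equation}
Here $C_1$ depends only on $p$, and we choose $\varepsilon_0$ so that $C_1\sqrt{\varepsilon_0}\le1/40$.

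By \eqref{eq:bern}, \eqref{eq:pihat} and $\pi<\gamma_0$, the halfspace in \eqref{eq:good} has $\hat\nu(A_g)\ge0.65\pi\ge\hat\pi/2$ and $\hat P(A_g)\le9\gamma_0$. So the selected halfspace has $\hat P(\hat A)\le9\gamma_0$ and $\hat\nu(\hat A)\ge3\pi/8$. Using \eqref{eq:bern} again gives $P(\hat A)\le16\gamma_0$, and then $\nu(\hat A)\ge\pi/4$.

The set $\hat A$ is independent of fold 2. On that fold, it is likely that $\hat\nu(\hat A)\ge\pi/8$ and that the variable $\Delta$ of Lemma \ref{lem:wins} satisfies $\Delta^2\lesssim m\gamma_0/N=\varepsilon_0\sigma^2\pi^2$. Therefore
\[
\|\hat\theta_{\hat A}-\theta\|^2\lesssim\sigma^2\omega(4b/\pi)+\sigma^2\lesssim\sigma^2\{1+\log(b/\pi)\},
\]
which proves \eqref{eq:list}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Since $B$ is increasing and truncation does not increase the error, it suffices to show that $\|\hat\theta-\theta\|^2/m\lesssim R(c)$ is likely for each $d$.

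\textbf{Step 1:} the pilot.

By Lemma \ref{lem:wins}, Markov's inequality and \eqref{eq:pihat}, it is likely that $\|\hat\theta_{\rm pilot}-\theta\|\le2\rho(\pi)+\hat e$ and $\hat e^2\lesssim m/F$. Thus $\theta$ is within $2\rho(\pi)$ of the ball on which we project. Since $\hat\theta$ lies in that ball and projection is a contraction,
\begin{equation}\label{eq:two}
\|\hat\theta-\theta\|\le2\rho(\pi)+\min\{2\hat e,\ \|\hat x-\theta\|\}.
\end{equation}
In particular, $\|\hat\theta-\theta\|^2/m\lesssim B(c)+1/F$. If $r\le F$, then $1/F\lesssim\log(1+r/F)/r$. If $B(c)\ge1/4$, then $1/F\lesssim B(c)$. In either case we are done, so assume $r>F$ and $B(c)<1/4$.

\textbf{Step 2:} selection.

Condition on the list, which is independent of fold 3. Let $x_0$ be as in Lemma \ref{lem:list}, and let $L_0=2\|x_0-\theta\|+2Q(\pi/(4b))$. For a listed $x$ with $\|x-x_0\|\ge L_0$, let $\psi(y)=\sign(\|y-x\|-\|y-x_0\|)$. By \eqref{eq:key} and Lemma \ref{lem:basic}(1),
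\[
\nu(\psi)=\pi-\nu(1-\psi)\ge\pi-2bP(\|X-x\|\le\|X-x_0\|)\ge\pi/2.
\]
By Hoeffding's inequality, $\hat\nu(\psi)\le0$ on fold 3 with probability at most $e^{-N\pi^2/(8w^2)}$. The logarithm of the length of the list is $\lesssim\log n$, and $F\ge C\log n$. So it is likely that $x_0$ beats every such $x$ and is beaten by none of them. Then $x_0$ has score below $L_0$, while every such $x$ has score at least $L_0$. Hence $\|\hat x-x_0\|<L_0$, and $\hat x$ also satisfies the bound \eqref{eq:list}.

\textbf{Step 3:} conclusion.

By \eqref{eq:two} and Step 2,
\[
\tfrac1m\|\hat\theta-\theta\|^2\lesssim R(c)+\log(b/\pi)/r.
\]
If $c\le\pi$, then $\log(b/\pi)\le\log2\le\Lambda$. If $c>\pi$, then $c^2/(\pi+c)^2>1/4>B(c)$, so $B(c)=\omega(c/\pi)/r$. In that case $\log(b/\pi)\le\log2+\log(c/\pi)\le\Lambda+rB(c)$. Either way, the last term is at most $R(c)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:phase} and Corollaries \ref{cor:price} and \ref{cor:test}}

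\begin{proof}[\textbf{Proof of Theorem \ref{thm:phase}}]
Part (1) is Theorem \ref{thm:lower} with $\varepsilon=12\tau^2/R(\eta)\to0$. For part (2), fix $\alpha$. For large $n$, Theorem \ref{thm:upper} and \eqref{eq:signs} bound the worst-case expected error rate of $\sign(\hat\mu)$ by $\alpha+CR(\eta)/\tau^2$. Let $n\to\infty$ and then $\alpha\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:price}}]
In part (1), $rB(\eta)\le\omega(M)$ and $\log(1+r/F)\ge\log2$. For the other parts, note that $rB(\bar\eta)\le\omega(1/\pi)\le2\log(e/\pi)$. Part (2) follows from $\log(1+r/F)\ge\max\{\log2,\varepsilon\log(1/\pi)\}$. Part (3) follows from $\log(1+r/F)\le\log(1/\pi)+r/(n\pi)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:test}}]
Let $W_i=(Z_i-p)/\{p(1-p)\}$, so that $EW_iY_i=\pi\beta$ and $EW_iD_i=\pi$. Since $\|\hat\mu\|\le2\sqrt m$,
\[
\bigl|S-\pi\|\beta-\mu_1\|\bigr|\le\Bigl\|\frac1n\sum_iW_iY_i-\pi\beta\Bigr\|+2\sqrt m\,\Bigl|\frac1n\sum_iW_iD_i-\pi\Bigr|+\pi\|\hat\mu-\mu_1\|.
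\]
The first two terms have total expectation at most $3w\sqrt{m/n}$, and $R(c)\le2/F+B(c)$. By Markov's inequality and Theorem \ref{thm:upper}, there is $C'$ such that the right side is at most $C'\pi\sqrt{m\{1/F+B(c)\}}$ with probability at least $1-2\alpha$. This gives part (2), because $\pi\sqrt{m/F}=\sqrt{m/n}$. For part (1), $c=0$ implies $\beta=\mu_1$ and $B(c)=0$, and Assumption \ref{as:sg} always holds with $\sigma^2=m$.
\end{proof}

\end{document}
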